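\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}{Model}
\newtheorem{fact}{Fact}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Randomized Algorithm for Sparse PCA\\ with Arbitrary Features outside the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
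\maketitle

\begin{abstract}
Near-optimal guarantees for Sparse Principal Component Analysis (SPCA) usually restrict all features, including those that play no role in the solution.
We show how to do without restrictions on the size or structure of these features.
In our model, at most $k$ columns of an $n\times d$ data matrix follow the spiked Wishart model with signal strength $\beta$.
An adversary, who knows the spike but not the noise, chooses all other columns freely.
We give a randomized polynomial-time algorithm that finds a $k$-sparse vector with at least $1-\epsilon$ times the value of the planted support, as soon as $\beta$ exceeds
\[
\beta^*=1+\frac kn\,\inf_{t\in\{1,2,\dots\}}\Big(\frac{d+\sqrt{dn^t}}{k}\Big)^{1/t}
\]
by a factor of order $\epsilon^{-2}\log^4(nd)$.
This holds for all $n$, $d$, and $k$.
We prove a lower bound for low-degree polynomial tests that matches $\beta^*$ up to logarithmic factors.
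The same results determine, in this sense, the tradeoff between sample size and error for efficient list-decodable Gaussian mean estimation with oblivious outliers.
\end{abstract}

\noindent\emph{Key words:} Sparse PCA, Randomized algorithm, Semirandom model, List-decodable estimation

\section{Introduction}
\label{sec:intro}

Let $X\in\R^{n\times d}$ be a data matrix with $n$ samples and $d$ features, and let $A:=X^\top X$.
Sparse Principal Component Analysis asks for a combination of at most $k\le d$ features with the largest variance:
\begin{equation}
\max\ x^\top Ax\quad\text{s.t. }\|x\|=1,\ \ \|x\|_0\le k. \tag{SPCA}\label{SPCA}
\end{equation}
The problem is NP-hard to approximate within some constant factor, and worst-case guarantees such as the ratio $\min\{\sqrt k,d^{1/3}\}$ of \cite{CPR} are much weaker than what is seen on data.
It is therefore important to know on which inputs a near-optimal solution can be computed.

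Del Pia and Zhou \cite{DZ} study this question for the basic semidefinite programming (SDP) relaxation of \cite{dAsp},
\begin{equation}
\max\ \tr(AW)\quad\text{s.t. }\tr W=1,\ \ \textstyle\sum_{i,j}|W_{ij}|\le k,\ \ W\succeq0. \tag{SPCA-SDP}\label{SDP}
\end{equation}
They show that it has a rank-one optimal solution if a block $A_{S,S}$ satisfies certain spectral conditions and all entries outside this block are small.
They also obtain a ratio close to one from enough sub-Gaussian samples, if the top eigenvector of the covariance is sparse and an adversary moves each column by a bounded amount.
Both results need the features outside the support to be well behaved.
Yet these are the features about which one knows the least.
They may be heavy-tailed, or driven by many dense factors that are stronger than the sparse one.
How strong must a sparse component be for an efficient algorithm to match its value, \emph{whatever the other features are}?

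\textbf{Our contributions.}
We answer this question up to logarithmic factors in a semirandom model (Model~\ref{model}).
The columns in an unknown set $S$ carry a spike of strength $\beta$ plus standard Gaussian noise.
The other columns are arbitrary, and may depend on everything except that noise.
For a positive integer $t$, define
\begin{equation}
\label{eq:theta}
\theta_t:=\Big(\frac{d+\sqrt{dn^t}}{k}\Big)^{1/t},\qquad
\theta=\theta(n,d,k):=\inf_{t\ge1}\theta_t,\qquad
\beta^*:=1+\frac{k\theta}{n}.
\end{equation}

{\it A Near-Optimal Polynomial-Time Algorithm.}
If $\beta\ge C\epsilon^{-2}\log^4(3nd)\,\beta^*$, our algorithm returns a feasible solution to \ref{SPCA} of value at least $(1-\epsilon)\lmax(A_{S,S})$ (Theorem~\ref{thm:main}).
The exponent of its running time is an absolute constant, although it uses moments of order up to about $\log(nd)$.
In contrast, \ref{SDP} can miss the spike in this model for arbitrarily large $\beta$.
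When $k\le\sqrt d$ we have $\beta^*=1+k/\sqrt n$, so the familiar threshold $k/\sqrt n$ survives arbitrary features.
For larger $k$ the threshold is lower.
For instance, if $n=k$ and $d=k^{3/2}$, then $\beta^*$ is of order $k^{3/8}$.
The guarantee of \cite{dKNS} for \ref{SDP} needs $\beta$ of order $k^{1/2}$ here, even if all other features are standard Gaussian.

{\it List-Decodable Mean Estimation.}
Suppose that $k$ out of $d$ points in $\R^n$ are drawn from $\N(m,I_n)$, and the others are chosen by an adversary who does not see them.
We compute at most $d/k$ vectors, one of which has squared distance at most $\theta+n/k$ from $m$, up to logarithmic factors (Theorem~\ref{thm:list}).

{\it A Matching Lower Bound.}
Below $\beta^*$ by more than a polylogarithmic factor, either the planted value is within a logarithmic factor of the value of pure noise, or there are instances that polynomials of polylogarithmic degree cannot tell from pure noise (Theorem~\ref{thm:lower}).

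\textbf{Organization of this paper.}
Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:alg} contains the model, the algorithm, and its guarantees, and Section~\ref{sec:lower} contains the lower bound.
The longer proofs are in Appendices~\ref{app:alg} and~\ref{app:lower}.
The results are theoretical: we do not optimize constants or the running time, and we report no numerical tests.

\textbf{Notation.}
We write $[d]:=\{1,\dots,d\}$.
The $j$-th column of $X$ is $X_j$, and $X_S$ consists of the columns indexed by $S$.
The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix.
For $Q\succeq0$ we set $\|x\|_Q:=\sqrt{x^\top Qx}$.
Throughout, $L:=\lceil\log(3nd)\rceil$, and $C,C_0,C_1,C_2$ are absolute constants.
Note that $1\le\theta\le\lim_{t\to\infty}\theta_t=\sqrt n$.
We treat Gaussian sampling, eigendecompositions, and the solution of SDPs as exact polynomial-time operations.

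\section{Related work}
\label{sec:related}

We first discuss statistical models for \ref{SPCA}.
In the spiked Wishart model, diagonal thresholding and \ref{SDP} succeed once $\beta$ exceeds $k/\sqrt n$ by a logarithmic factor \cite{JL,AW}; see \cite{KNV} for limits of the relaxation.
General covariance matrices with a sparse top eigenvector are treated in \cite{VCLR,WBS,DZ,KSTZ}.
For arbitrary inputs, \cite{IP} obtains a constant fraction of the optimum with a vector of sparsity $k^{\cO(\log k)}$.

The closest results concern small perturbations of a spiked Gaussian matrix.
In \cite{dKNS}, a sum-of-squares algorithm with running time $d^{\cO(t)}$ succeeds for $\beta$ of order $\frac kn t(d/k)^{1/t}$, provided that $d\gtrsim n^tt^t\log^{t+1}n$.
That paper also proves a lower bound for multilinear polynomials in a range with $d\le n^{0.99t-1}$.
The certificates of \cite{DHPT} correspond to $\theta_2$, up to an arbitrarily small polynomial factor.
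These algorithms certify that the noise has no large sparse eigenvalue.
In our model this statement can be false, so there may be nothing to certify.
The models are incomparable: the adversaries of \cite{dKNS,DZ} see the noise and may perturb the support, and \cite{DZ} allows correlated sub-Gaussian noise, but all their columns are constrained.

Next, models in which only a planted part is random go back to \cite{FK}; see \cite{BKS} for planted cliques.
Their Euclidean counterpart is list-decodable learning \cite{CSV}.
With a fraction $\alpha=k/d$ of Gaussian inliers, spectral and SDP methods give an error of about $\alpha^{-1/2}$ \cite{CSV,CMY}.
The algorithms of \cite{DKS18,KSS} give about $\alpha^{-1/(2t)}$ with $n^{\cO(t)}$ inliers and running time, and they allow outliers that depend on the inliers.
For oblivious outliers, Theorem~\ref{thm:list} reaches this error, plus the unavoidable $\sqrt{n/k}$, from $n^t$ points \emph{in total}.
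It also covers all sample sizes between consecutive powers of $n$.
To our knowledge, this tradeoff was not known.

Finally, we list the ideas that we borrow.
Splitting a Gaussian vector into independent copies is standard; see \cite{BBH}.
SDPs over sums of top eigenvalues are used for list decoding in \cite{CMY}.
Passing from a multilinear test to a linear one, one factor at a time, is close to an argument in \cite{DKS18}, and implicitly represented moment tensors appear in \cite{LL}.
Gram matrices without their diagonal are used against oblivious outliers in \cite{CHLLN}, for a testing problem.
Our main tool, Lemma~\ref{lem:scan}, adapts the barrier method of \cite{BSS,SV} to such matrices.
The lower bound uses the moment-matching construction of \cite{DKS17} and the low-degree method \cite{KWB}, in the manner of \cite{dKNS,MW}.

\section{A randomized algorithm for semirandom SPCA}
\label{sec:alg}

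We start with the model.

\begin{model}
\label{model}
There are a set $S\subseteq[d]$ with $|S|\le k$, a unit vector $v\in\R^d$ supported on $S$, a unit vector $y\in\R^n$, and $\beta>0$, such that
\[
X_i=\sqrt{\beta n}\,v_i\,y+g_i\qquad(i\in S),
\]
where the $g_i$ are independent $\N(0,I_n)$ vectors.
The columns $X_j$ with $j\notin S$ are arbitrary.
They may depend on $S$, $v$, $y$, and $\beta$, but not on the $g_i$.
\end{model}

If the rows of $X_S$ are drawn from $\N(0,I+\beta v_Sv_S^\top)$, then $X_i=\sqrt\beta\,v_iu+g_i$ with $u\sim\N(0,I_n)$.
Conditioning on $u$ gives Model~\ref{model} with strength $\beta\|u\|^2/n$.
No lower bound on the non-zero entries of $v$ is required.

Our benchmark is $\lmax(A_{S,S})$, the best value on the planted support.
Whenever that support is near-optimal, matching the benchmark gives an approximation ratio close to one.
One cannot ask for such a ratio in general, since the adversary can fill $S^c$ with a large multiple of a worst-case instance.
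Even when $S$ is near-optimal, \ref{SDP} can miss it, as the next example shows.
It uses a feasible solution from \cite{KNV}.

\begin{example}
Let $n=k=|S|\to\infty$, $d=\lceil k^{4/3}\rceil$, and let $\beta\ge1$ be arbitrary.
Let $X_{S^c}$ have independent $\N(0,\sigma^2)$ entries with $\sigma^2=\beta/\log^2d$.
With probability $1-o(1)$, the optimal value of \ref{SPCA} is $(1+o(1))\lmax(A_{S,S})$, but every optimal solution $W^*$ to \ref{SDP} has $\tr W^*_{S,S}=o(1)$.
\end{example}

\begin{proof}
All estimates hold with probability $1-o(1)$.
We have $\|X_S\|=\Theta(\sqrt{\beta n})$, while any $k$ columns of $X_{S^c}$ form a matrix of norm $\cO(\sigma\sqrt{k\log d})=o(\sqrt{\beta n})$.
This gives the first claim.
Let $B:=A_{S^c,S^c}$.
The absolute values of the entries of $B/\tr B$ sum to $\cO(d\sqrt{\log d/n})=o(k)$, so this matrix, padded with zeros, is feasible.
Since $B$ has rank at most $n$, its value is $\tr(B^2)/\tr B\ge\tr B/n=(1-o(1))\sigma^2d$.
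On the other hand,
\[
\sqrt{\tr(AW^*)}\le\|X_S\|+\|X_{S^c}\|\sqrt{1-\tr W^*_{S,S}},
\]
where $\|X_S\|=o(\sigma\sqrt d)$ and $\|X_{S^c}\|=(1+o(1))\sigma\sqrt d$.
The second claim follows.
\end{proof}

We therefore do not maximize a relaxation.
We guess one index $i_0\in S$, called the \emph{seed}, and maintain a set $V$ of candidate columns.
A column is discarded when some quadratic form tells it apart from the seed.
With constant probability, a round either discards a quarter of $V$ or finds a low-dimensional subspace that nearly contains $y$.
In the second case, projecting the seed onto the subspace reveals $y$.
There are four ingredients.

{\it Copies.}
To split $X_j$ into $J$ copies, draw independent $\zeta_j^1,\dots,\zeta_j^J\sim\N(0,I_n)$ with average $\bar\zeta_j$, and set
\begin{equation}
\label{eq:copies}
x_j^a:=X_j/\sqrt J+\zeta_j^a-\bar\zeta_j\qquad(a\in[J]).
\end{equation}
If $X_j\sim\N(m,I_n)$, a covariance computation shows that the copies are independent $\N(m/\sqrt J,I_n)$ vectors.
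For every column, two copies differ only by Gaussian noise.

{\it Tests.}
Let $\tau:=\sqrt{C_0L}$, with $C_0$ large.
A matrix $Q\succeq0$ \emph{separates} $x$ from $x'$ if
\[
\max\{\|x\|_Q,\|x'\|_Q\}>2\min\{\|x\|_Q,\|x'\|_Q\}+3\tau\sqrt{\tr Q}.
\]
Fresh copies of two planted columns with comparable signal are unlikely to be separated, however $Q$ was found.

{\it Directions of large variance.}
Given vectors $x_j^0$ for $j\in V$, and $r\in[n]$, consider
\begin{equation}
\label{eq:minmax}
\omega:=\min_{\substack{w\in[0,1]^V\\ \sum_jw_j=|V|/2}}\ \ \max_{\substack{0\preceq Q\preceq I_n\\ \tr Q=r}}\ \ \sum_{j\in V}w_j\|x_j^0\|_Q^2 .
\end{equation}
The objective is bilinear, so a saddle point $(w,Q_0)$ exists and is found by an SDP.
If $\omega$ is large, $Q_0$ will separate many columns from the seed.
If $\omega$ is small, the weighted columns have small variance outside an $r$-dimensional subspace.

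{\it Higher moments.}
Suppose that each $j\in V$ comes with vectors $u_j^1,\dots,u_j^t\in\R^n$.
For $T\subseteq V$, let $K_T$ be the Gram matrix of the tensors $u_j^1\otimes\dots\otimes u_j^t$, $j\in T$, with its diagonal removed:
\[
(K_T)_{pq}:=\prod_{a=1}^t\ip{u_p^a}{u_q^a}\quad(p\ne q),\qquad (K_T)_{pp}:=0 .
\]
Algorithm~\ref{alg:scan} reads the columns one by one and builds a set $T$ for which $\lmax(K_T)$ stays small.
The planted columns together would force a large eigenvalue, so one of them is refused.
The test that it fails does not depend on the noise being tested, and must therefore be aligned with $y$.
For $M\succeq0$ indexed by $T$, the tests are
\begin{equation}
\label{eq:Q}
Q_{j,a}:=\sum_{p,q\in T}M_{pq}\Big(\prod_{b<a}\ip{u_p^b}{u_j^b}\ip{u_q^b}{u_j^b}\Big)\Big(\prod_{b>a}\ip{u_p^b}{u_q^b}\Big)\,u_p^a(u_q^a)^\top\qquad(a\in[t]).
\end{equation}
They are positive semidefinite by the Schur product theorem, and they are zero if $T=\emptyset$.

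\begin{algorithm}[ht]
\caption{Scan}
\label{alg:scan}
\begin{algorithmic}[1]
\REQUIRE Vectors $u_j^a$ for $j\in V$ and $a\in[t]$, and numbers $\gamma,\kappa>0$
\ENSURE A family of positive semidefinite $n\times n$ matrices
\STATE $D\gets|V|$, \ $\Lambda\gets32\gamma^tD+4\sqrt{\gamma^t\kappa^tD}$, \ $T\gets\emptyset$
\FOR{$j\in V$ in increasing order}
\STATE If $T\neq\emptyset$, set $G\gets\big((\Lambda+(|T|+1)\Lambda/D)I-K_T\big)^{-1}$ and $M\gets G/\tr G+G^2/\tr(G^2)$
\STATE Compute $Q_{j,1},\dots,Q_{j,t}$ by \eqref{eq:Q}
\IF{$\|u_j^a\|^2\le\kappa$ and $\|u_j^a\|_{Q_{j,a}}^2\le\gamma\tr Q_{j,a}$ for all $a\in[t]$}
\STATE $T\gets T\cup\{j\}$
\ENDIF
\ENDFOR
\STATE \textbf{return} all matrices $Q_{j,a}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Seeded Estimation of $y$}
\label{alg:seed}
\begin{algorithmic}[1]
\REQUIRE A matrix $X\in\R^{n\times d}$, a seed $i_0\in[d]$, and $\epsilon\in(0,1)$
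\ENSURE A unit vector $\hat y\in\R^n$
\STATE $P\gets64\tau^2/\epsilon$, \ $H\gets64L$, \ $\cY\gets\emptyset$
\STATE Split each column into $J=H(L+2)+1$ copies: $L+2$ for each round, and a last copy $x_j^{J}$
\FOR{$r=1$ {\bfseries to} $n$}
\STATE $V\gets[d]$
\FOR{each of the $H$ rounds}
\STATE Denote the copies of this round by $x_j^0,x_j^1,\dots,x_j^L,x_j^*$, and set $\lambda\gets400P(1+n/|V|)$
\STATE Compute a saddle point $(w,Q_0)$ of \eqref{eq:minmax}, and set $\cQ\gets\{Q_0\}$
\STATE $\Pi\gets$ the orthogonal projection onto $r$ top eigenvectors of $\sum_{j\in V}w_jx_j^0(x_j^0)^\top$
\STATE Add $\Pi x_{i_0}^*/\|\Pi x_{i_0}^*\|$ to $\cY$
\FOR{$t=1$ {\bfseries to} $L$}
\STATE Add to $\cQ$ the output of Algorithm~\ref{alg:scan} for $u_j^a=(I_n-\Pi)x_j^a$, $\gamma=400\lambda$, $\kappa=9Pn$
\ENDFOR
\STATE Delete from $V$ every $j$ such that some $Q\in\cQ$ separates $x_j^*$ from $x_{i_0}^*$
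\ENDFOR
\ENDFOR
\STATE \textbf{return} a vector $\hat y\in\cY$ that maximizes $|\ip{x_{i_0}^J}{\hat y}|$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Algorithm for Semirandom \ref{SPCA}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A matrix $X\in\R^{n\times d}$, an integer $k\in[d]$, and $\epsilon\in(0,1)$
\ENSURE A feasible solution $z$ to \ref{SPCA}
\FOR{$i=1$ {\bfseries to} $d$}
\STATE $\hat y_i\gets$ the output of Algorithm~\ref{alg:seed} with seed $i$
\STATE $S_i\gets$ the indices of the $k$ entries of $X^\top\hat y_i$ that are largest in absolute value
\STATE $z_i\gets$ a unit top eigenvector of $A_{S_i,S_i}$, padded with zeros
\ENDFOR
\STATE \textbf{return} the vector $z_i$ with the largest value $z_i^\top Az_i$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:seed} combines the four ingredients, and Algorithm~\ref{alg:main} tries every seed.
Ties are broken by a fixed rule.
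No tensor is ever formed, and all matrices have at most $\max\{n,d\}$ rows.
Hence the running time is a fixed polynomial in $n$ and $d$.

\subsection{Approximation guarantees}
\label{sec:guarantees}

Our results rest on the following property of Algorithm~\ref{alg:seed}.

\begin{proposition}
\label{prop:seed}
Let $y$ be a unit vector and let $I\subseteq[d]$ have size $k$.
Suppose that $X_i=\mu_iy+g_i$ with $\mu\le|\mu_i|\le2\mu$ for $i\in I$, where the $g_i\sim\N(0,I_n)$ are independent of each other and of the remaining columns.
There is an absolute constant $C$ such that, if $i_0\in I$ and
\[
\mu^2\ge C\epsilon^{-2}L^3\big(\theta(n,d,k)+n/k\big),
\]
then Algorithm~\ref{alg:seed} returns $\hat y$ with $|\ip{\hat y}{y}|\ge1-\epsilon/4$, with probability at least $1-e^{-5L}$.
\end{proposition}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n$, $d$, $k\le d$, and $\epsilon\in(0,1)$.
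In Model~\ref{model}, assume that $\beta\ge C\epsilon^{-2}L^4\beta^*$.
Then, with probability at least $1-1/d$, Algorithm~\ref{alg:main} returns a $k$-sparse unit vector $z$ with
\[
z^\top Az\ge(1-\epsilon)\,\lmax(A_{S,S}),
\]
and one of the vectors $\hat y_1,\dots,\hat y_d$ satisfies $|\ip{\hat y_i}{y}|\ge1-\epsilon/4$.
\end{theorem}

\begin{remark}
The infimum in \eqref{eq:theta} is easy to evaluate.
If $k\le\sqrt d$, then $\theta=\sqrt n$.
If $k>\sqrt d$ and $n^t\le d<n^{t+1}$, then $\theta$ is within a factor two of
\[
\min\Big\{(d/k)^{1/t},\ \sqrt n\,\big(\sqrt d/k\big)^{1/(t+1)}\Big\},
\]
where the first term is absent for $t=0$.
The two summands in $\theta_t$ have separate meanings.
A signal of size $\mu$ in $k$ columns adds about $k\mu^{2t}$ to the $2t$-th moment in direction $y$.
The adversary can cancel an amount of about $d$, and sampling noise hides an amount of about $\sqrt{dn^t}$.
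\end{remark}

\begin{remark}
The assumption that the adversary does not see the $g_i$ is used throughout the proof of Proposition~\ref{prop:seed}, as is the fact that the noise is Gaussian with known variance.
We do not know the threshold without these assumptions.
\end{remark}

\subsection{List-decodable mean estimation}
\label{sec:list}

Repeating Algorithm~\ref{alg:seed} while recentering the data gives the following result.

\begin{theorem}
\label{thm:list}
Suppose that $k$ of the points $X_1,\dots,X_d\in\R^n$, in unknown positions, are independent draws from $\N(m,I_n)$.
The other points may depend on $m$, but not on these draws.
There is a randomized polynomial-time algorithm that, given the points and $k$, returns at most $d/k$ vectors, such that with probability at least $1-1/d$ one of them satisfies
\[
\|\hat m-m\|^2\le CL^4\big(\theta(n,d,k)+n/k\big).
\]
\end{theorem}

The term $n/k$ is needed even if the positions of the Gaussian points are known.
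The next section addresses the term $\theta$.

\section{Optimality of the threshold for low-degree tests}
\label{sec:lower}

We now construct instances of Model~\ref{model} that look like pure noise.
Let $\mathbb Q$ be the law of an $n\times d$ matrix with independent $\N(0,1)$ entries.

\begin{theorem}
\label{thm:lower}
Let $k\le d$ and $1\le\mu^2\le\theta/20$.
There is a distribution $\mathbb P$ on $n\times d$ matrices with the following properties.
\begin{enumerate}[leftmargin=*]
\item Outside an event of probability $2e^{-k/16}$, a sample from $\mathbb P$ is an instance of Model~\ref{model} with $k\mu^2/(4n)\le\beta\le k\mu^2/n$.
\item Every polynomial $q$ of degree at most $\ell\le\theta/(20\mu^2)$ in the entries of the matrix satisfies
\[
|\E_{\mathbb P}\,q-\E_{\mathbb Q}\,q|\le\frac{20\,\ell\mu^2}{\theta}\sqrt{\Var_{\mathbb Q}q}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We explain how this matches Theorem~\ref{thm:main}.
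Under $\mathbb Q$, any fixed set of $k$ columns has value $\Theta(n+k)$, and the optimal value of \ref{SPCA} is $\cO(n+k\log d)$, with high probability.
Under $\mathbb P$ the planted value is $\Omega(k\mu^2)$.
Suppose that $\beta\ge C(1+k\log d/n)$, so that the planted value exceeds that of noise.
Then any algorithm that attains a constant fraction of the planted value distinguishes $\mathbb P$ from $\mathbb Q$.
By Theorem~\ref{thm:lower}, polynomials of degree $\ell$ fail to separate the two when $\beta=o(\beta^*/\ell)$.

The same distribution applies to Theorem~\ref{thm:list}.
About $k/4$ of its columns are drawn from $\N(\mu y,I_n)$.
A vector within $\mu/2$ of $\mu y$, rounded as in Algorithm~\ref{alg:main}, gives a solution of value $\Omega(k\mu^2)$, and hence a test.

Theorem~\ref{thm:lower} is unconditional, but it concerns polynomials only.
It is evidence of hardness for general algorithms, not a proof; see \cite{KWB} for the scope of the method and \cite{JV} for a problem on which it fails.
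\end{remark}

\appendix

\section{Proofs in Section~\ref{sec:alg}}
\label{app:alg}

We use two standard consequences of Gaussian concentration \cite{DS}.

\begin{fact}
\label{fact:gauss}
Let $g\sim\N(0,I_n)$, let $Q\succeq0$ be independent of $g$, and let $Z$ be an $n\times D$ standard Gaussian matrix.
For $s\ge0$, each of the events $\|g\|_Q>(1+s)\sqrt{\tr Q}$ and $\|Z\|>\sqrt n+\sqrt D+s$ has probability at most $e^{-s^2/2}$.
\end{fact}

\subsection{Proofs in Section~\ref{sec:guarantees}}

The proof of Proposition~\ref{prop:seed} plays two eigenvalue bounds against each other.
The first is deterministic and holds for every input of Algorithm~\ref{alg:scan}.
Note that $\Lambda$ can be far smaller than $\kappa^t$, the size of the removed diagonal.

\begin{lemma}
\label{lem:scan}
In Algorithm~\ref{alg:scan}, the matrix $G$ is always well defined and positive definite, and the final set $T$ satisfies $K_T\preceq2\Lambda I$.
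\end{lemma}

\begin{proof}
Set $\Gamma:=\gamma^t$, $B:=2\Lambda+\kappa^t$, $\delta:=\Lambda/D$, and $\Lambda_s:=\Lambda+s\delta$.
By the choice of $\Lambda$, each of $16\Gamma D\Lambda$ and $8\Gamma D\kappa^t$ is at most $\Lambda^2/2$, so
\begin{equation}
\label{eq:choice}
8\Gamma DB\le\Lambda^2 .
\end{equation}
We show by induction on $s=|T|$ that
\begin{equation}
\label{eq:inv}
K_T\prec\Lambda_sI\qquad\text{and}\qquad\tr\,(\Lambda_sI-K_T)^{-1}\le2s/\Lambda .
\end{equation}
This proves the lemma, since $\Lambda_s\le2\Lambda$.
For $s=1$ we have $K_T=0$, and \eqref{eq:inv} holds.

Assume \eqref{eq:inv} for some $s\ge1$, and suppose that $j$ is added to $T$.
Here $G=(\Lambda_{s+1}I-K_T)^{-1}\succ0$.
Since $1/x+\delta/x^2\le1/(x-\delta)$ for $x>\delta$,
\begin{equation}
\label{eq:shift}
\tr G+\delta\tr(G^2)\le\tr\,(\Lambda_sI-K_T)^{-1}\le2s/\Lambda .
\end{equation}
Let $c\in\R^T$ be the new column of the matrix, that is, $c_p:=\prod_a\ip{u_p^a}{u_j^a}$.
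From \eqref{eq:Q},
\[
\tr Q_{j,1}=\sum_{p,q\in T}M_{pq}\prod_{a=1}^t\ip{u_p^a}{u_q^a},\qquad
\tr Q_{j,a+1}=\|u_j^a\|_{Q_{j,a}}^2\ \ (a<t),\qquad
\|u_j^t\|_{Q_{j,t}}^2=c^\top Mc .
\]
The Gram matrix in the first identity is $K_T$ plus a diagonal matrix with entries at most $\kappa^t$.
It is thus at most $BI$, and $\tr Q_{j,1}\le B\tr M=2B$.
As $j$ passed all $t$ tests, the other two identities give $c^\top Mc\le\Gamma\tr Q_{j,1}\le2\Gamma B$.
By the definition of $M$, \eqref{eq:choice}, and \eqref{eq:shift},
\[
c^\top Gc\le2\Gamma B\tr G\le\frac{4\Gamma BD}{\Lambda}\le\frac\Lambda2,\qquad
c^\top G^2c\le2\Gamma B\tr(G^2)\le\frac{\Lambda\delta}{2}\tr(G^2).
\]
Hence the Schur complement $\sigma:=\Lambda_{s+1}-c^\top Gc$ is at least $\Lambda/2$, and $\Lambda_{s+1}I-K_{T\cup\{j\}}\succ0$.
By block inversion, the trace of its inverse is
\[
\tr G+\frac{1+c^\top G^2c}{\sigma}\le\tr G+\delta\tr(G^2)+\frac2\Lambda\le\frac{2(s+1)}\Lambda .\qedhere
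\]
\end{proof}

The second bound says that planted columns create a large eigenvalue.

\begin{lemma}
\label{lem:signal}
Let $|I|=k\ge2$, let $\Pi'$ be an orthogonal projection on $\R^n$, and let $y'$ be a unit vector in its range.
For $i\in I$ and $a\in[t]$, let $u_i^a=\rho_iy'+\Pi'g_i^a$, where $|\rho_i|\ge\rho>0$ and the $g_i^a$ are independent $\N(0,I_n)$ vectors.
If
\[
\rho^2\ge\max\big\{8\log(8kt),\ 40\sqrt{tn}\,k^{-1/t}\big\},
\]
then $\lmax(K_I)\ge\frac k4(\rho^2/4)^t$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Write $u_i^a=s_i^ay'+h_i^a$ with $h_i^a\perp y'$.
The scalars $s_i^a\sim\N(\rho_i,1)$ and the vectors $h_i^a$ are mutually independent, and each $h_i^a$ is centered with covariance at most $I_n$.
With probability at least $1-2kte^{-\rho^2/8}\ge3/4$, all $|s_i^a|$ are at least $\rho/2$.
Condition on such values.
Let $c_i:=1/\prod_as_i^a$, and for $i\ne j$ let
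\[
Y_{ij}:=c_ic_j(K_I)_{ij}=\prod_{a=1}^t\Big(1+\frac{\ip{h_i^a}{h_j^a}}{s_i^as_j^a}\Big).
\]
The expectation of $Y_{ij}$ over $h_j^1,\dots,h_j^t$ alone equals one.
So each $Y_{ij}$ has mean one, and the variables belonging to distinct unordered pairs are uncorrelated.
Moreover, $16n/\rho^4\le k^{2/t}/(100t)$, and expanding the power gives
\[
\Var Y_{ij}\le\Big(1+\frac{k^{2/t}}{100t}\Big)^t-1\le k^2\Big(\Big(1+\frac1{100t}\Big)^t-1\Big)\le\frac{k^2}{64}.
\]
There are at least $k^2/4$ pairs, so the average of the $Y_{ij}$ has variance at most $1/16$.
By Chebyshev's inequality, it is at least $1/2$ with probability at least $3/4$.
In that case $c^\top K_Ic\ge k(k-1)/2\ge k^2/4$, while $\|c\|^2\le k(4/\rho^2)^t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
Let $\nu_i:=\mu_i/\sqrt J$ and $\nu:=\mu/\sqrt J$.
For $i\in I$, the copies are $x_i^a=\nu_iy+g_i^a$, where the $g_i^a\sim\N(0,I_n)$ are independent of each other and of the copies of all columns outside $I$.
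Since $J=\cO(L^2)$, the hypothesis gives
\begin{equation}
\label{eq:nu}
\nu^2\ge C_1\,\frac P\epsilon\,\Big(\theta+\frac nk\Big),
\end{equation}
where $C_1$ can be made as large as we wish by increasing $C$.
We analyze the iteration of the outer loop with
\[
r:=\min\{n,\lfloor\nu^2/P\rfloor\}\ge1 .
\]
The other iterations only add vectors to $\cY$.
We will often use that $\tau\le\sqrt P/8$.

\textbf{Two likely events.}
Let $\mathcal A$ be the event that, for any two copies $a,b$, all $V\subseteq[d]$, and all $Q\succeq0$,
\begin{equation}
\label{eq:A}
\sum_{j\in V}\|x_j^a-x_j^b\|_Q^2\le\tau^2(n+|V|)\tr Q .
\end{equation}
By \eqref{eq:copies}, the left-hand side is at most $2\|Z\|^2\tr Q$, where $Z$ is a standard Gaussian $n\times|V|$ matrix.
Apply Fact~\ref{fact:gauss} with $s^2$ a large multiple of $|V|L$, and take a union bound over $a$, $b$, and $V$.
For large $C_0$, the event $\mathcal A$ fails with probability at most $e^{-6L}$.

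Let $\mathcal B$ be the event that $\|g\|_Q\le\tau\sqrt{\tr Q}$ for all of the following pairs:
\begin{itemize}[leftmargin=2em]
\item in each round, $g=g_i^*$ with $i\in I$, and $Q\in\cQ\cup\{\Pi\}$;
\item in each round and each call of Algorithm~\ref{alg:scan}, $g=g_i^a$ with $i\in I\cap V$ and $a\in[t]$, and $Q\in\{Q_{i,a},I_n\}$;
\item $g=g_{i_0}^J$, and $Q=\hat y\hat y^\top$ with $\hat y\in\cY$.
\end{itemize}
In each pair, $Q$ is independent of $g$.
Indeed, $V$ depends only on earlier rounds, $\Pi$ and $\cQ$ do not use the copies $x_j^*$ of the current round, and $\cY$ does not use the last copy.
Besides $V$ and $\Pi$, the matrix $Q_{i,a}$ uses only the columns $j<i$ and the copies $x_i^b$ with $b<a$.
There are $e^{\cO(L)}$ pairs.
By Fact~\ref{fact:gauss}, for large $C_0$ the event $\mathcal B$ fails with probability at most $e^{-6L}$.

\textbf{No index of $I$ is deleted.}
On $\mathcal B$, all $i\in I$ and $Q\in\cQ$ satisfy
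\begin{equation}
\label{eq:sandwich}
\nu\|y\|_Q-\tau\sqrt{\tr Q}\le\|x_i^*\|_Q\le2\nu\|y\|_Q+\tau\sqrt{\tr Q}.
\end{equation}
Hence $Q$ does not separate $x_i^*$ from $x_{i_0}^*$, and $I\subseteq V$ throughout.

\textbf{One good round suffices.}
Call a round \emph{good} if $\|(I_n-\Pi)y\|\le\sqrt\epsilon/8$.
In a good round, on $\mathcal B$,
\[
\big\|\Pi x_{i_0}^*/\nu_{i_0}-y\big\|\le\frac{\sqrt\epsilon}8+\frac{\tau\sqrt r}{\nu}\le\frac{\sqrt\epsilon}4 .
\]
So $\cY$ receives a vector $\hat y$ with $|\ip{\hat y}y|\ge1-\epsilon/16$.
Also on $\mathcal B$, every $\hat y\in\cY$ has $\ip{x_{i_0}^J}{\hat y}/\nu_{i_0}$ within $\tau/\nu$ of $\ip{y}{\hat y}$, and $\tau/\nu\le\epsilon/16$ by \eqref{eq:nu}.
The output therefore satisfies $|\ip{\hat y}y|\ge1-3\epsilon/16$.

If $r=n$, every round is good.
We may thus assume that $r<n$.
Then $\nu^2\le2Pr$, and $k\ge2$ by \eqref{eq:nu}.

\textbf{Lucky rounds.}
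Consider a round, and let $D:=|V|$.
If $D<n$, let $t:=1$.
Otherwise, let $t\in[L]$ minimize $\theta_t$.
In the second case $\theta_t\le e^2\theta$, because $\theta_L\le e\sqrt n$ and $\theta_{t'}\ge\sqrt n/e$ for all $t'\ge L$.
Consider the call of Algorithm~\ref{alg:scan} with this $t$.
If $D\ge n$, then $\gamma=\cO(P)$ and
\[
2\Lambda\le(C_2P)^t\big(d+\sqrt{dn^t}\big)=k\,(C_2P\theta_t)^t .
\]
If $D<n$, then $\gamma D=\cO(Pn)$ and $2\Lambda\le C_2Pn$.
In both cases
\begin{equation}
\label{eq:Lambda}
2\Lambda\le k\big(e^2C_2P(\theta+n/k)\big)^t .
\end{equation}
Call the round \emph{lucky} if it is good, or if the vectors $u_i^a=(I_n-\Pi)x_i^a$ satisfy $\lmax(K_I)>2\Lambda$.

Condition on the earlier rounds and on the copies $x_j^0$ of the current round.
This fixes $V$, $t$, and $\Pi$.
If the round is not good, then $\rho:=\nu\|(I_n-\Pi)y\|$ satisfies
\[
\rho^2\ge\frac{C_1}{64}\,P\Big(\theta+\frac nk\Big).
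\]
We have $P\ge64L$ and $t\le L$, and $\sqrt n\,k^{-1/t}\le e^2(\theta+n/k)$ for both choices of $t$.
So, for large $C_1$, Lemma~\ref{lem:signal} applies with $\Pi'=I_n-\Pi$, and its bound exceeds \eqref{eq:Lambda}.
Each round is thus lucky with probability at least $1/2$, given the earlier rounds.
By the Azuma--Hoeffding inequality, at least $H/4=16L$ rounds are lucky, except with probability $e^{-H/8}=e^{-8L}$.

\textbf{Progress.}
We claim that, on $\mathcal A\cap\mathcal B$, a lucky round that is not good deletes at least $D/4$ indices.

\emph{Case 1: $\omega\ge\lambda rD$.}
More than $D/2$ indices have $\|x_j^0\|_{Q_0}^2>\lambda r$.
Otherwise some feasible $w'$ would be supported on the remaining indices, and the saddle point property would give $\omega\le\lambda rD/2$.
By \eqref{eq:A}, at most $4\tau^2(n+D)/\lambda\le D/4$ indices have $\|x_j^0-x_j^*\|_{Q_0}^2>\lambda r/4$.
Hence at least $D/4$ indices satisfy
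\[
\|x_j^*\|_{Q_0}>\tfrac12\sqrt{\lambda r}\ge10\sqrt{Pr}.
\]
Since $Q_0\preceq I_n$, \eqref{eq:sandwich} gives $\|x_{i_0}^*\|_{Q_0}\le2\nu+\tau\sqrt r\le3\sqrt{Pr}$.
So $Q_0$ separates all these indices from the seed.

\emph{Case 2: $\omega<\lambda rD$.}
Let $T$ be the final set in the call of Algorithm~\ref{alg:scan} chosen above.
By Lemma~\ref{lem:scan}, $K_T\preceq2\Lambda I$.
As $\lmax(K_I)>2\Lambda$, the matrix $K_I$ is not a principal submatrix of $K_T$, and some $i\in I$ was refused.
On $\mathcal B$ we have $\|u_i^a\|\le2\nu+\tau\sqrt n\le3\sqrt{Pn}=\sqrt\kappa$ for all $a$.
Therefore, for some $a$, the matrix $Q:=Q_{i,a}\in\cQ$ satisfies $\|u_i^a\|_Q^2>\gamma\tr Q$.
In particular $\tr Q>0$, and we rescale so that $\tr Q=1$.

By \eqref{eq:Q} we have $Q\Pi=0$, so $\|x_i^a\|_Q=\|u_i^a\|_Q>20\sqrt\lambda$.
On $\mathcal B$ the noise contributes at most $\tau$ to this norm.
Thus $2\nu\|y\|_Q>20\sqrt\lambda-\tau$, and \eqref{eq:sandwich} gives
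\begin{equation}
\label{eq:seedlarge}
\|x_{i_0}^*\|_Q>10\sqrt\lambda-\tfrac32\tau\ge8\sqrt\lambda+3\tau .
\end{equation}
Next, $\omega$ is the sum of the $r$ largest eigenvalues of $\sum_jw_jx_j^0(x_j^0)^\top$.
All other eigenvalues are therefore at most $\lambda D$.
Using $Q\Pi=0$ and \eqref{eq:A},
\[
\sum_{j\in V}w_j\|x_j^*\|_Q^2\le2\lambda D+2\tau^2(n+D)\le4\lambda D .
\]
The indices with $\|x_j^*\|_Q>4\sqrt\lambda$ thus have total weight at most $D/4$.
The weights are at most one and sum to $D/2$, so at least $D/4$ indices satisfy $\|x_j^*\|_Q\le4\sqrt\lambda$.
By \eqref{eq:seedlarge}, $Q$ separates them from the seed.
This proves the claim.

\textbf{Conclusion.}
With probability at least $1-2e^{-6L}-e^{-8L}\ge1-e^{-5L}$, the events $\mathcal A$ and $\mathcal B$ hold and at least $16L$ rounds are lucky.
If no round were good, the final set would have size at most $(3/4)^{16L}d<1$.
This contradicts $I\subseteq V$.
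\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The indices with $v_i^2\ge1/(2k)$ carry at least half of $\|v\|^2$.
They can be divided into at most $L$ classes, in each of which $|v_i|$ varies by a factor of at most two.
So there are a class $I$, of size $k'\le k$, and a number $\mu$, such that $\mu\le\sqrt{\beta n}\,|v_i|\le2\mu$ on $I$ and $4k'\mu^2\ge\beta n/(2L)$.
By \eqref{eq:theta}, $k\,\theta(n,d,k)$ is non-decreasing in $k$.
Therefore
\[
k'\mu^2\ge\frac C8\,\epsilon^{-2}L^3\big(n+k\,\theta(n,d,k)\big)\ge\frac C8\,\epsilon^{-2}L^3\big(n+k'\,\theta(n,d,k')\big).
\]
All columns outside $I$, including those in $S\setminus I$, are independent of the noise on $I$.
Fix a seed $i\in I$.
By Proposition~\ref{prop:seed}, $|\ip{\hat y_i}y|\ge1-\epsilon/4$ with probability at least $1-e^{-5L}$.

Write $X_S=\sqrt{\beta n}\,yv_S^\top+Z$.
We have $n\beta^*\ge n+k$, so Fact~\ref{fact:gauss} gives $\|Z\|\le\sqrt n+\sqrt k+2\sqrt L\le\frac\epsilon8\sqrt{\beta n}$ with probability at least $1-e^{-2L}$.
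On these two events, by the choice of $S_i$,
\[
\sqrt{z^\top Az}\ge\|X_{S_i}\|\ge\|X_{S_i}^\top\hat y_i\|\ge\|X_S^\top\hat y_i\|\ge\Big(1-\frac{3\epsilon}8\Big)\sqrt{\beta n},
\]
whereas $\sqrt{\lmax(A_{S,S})}=\|X_S\|\le(1+\epsilon/8)\sqrt{\beta n}$.
The ratio of the two values is at least $(1-\epsilon/2)^2\ge1-\epsilon$.
Finally, $e^{-5L}+e^{-2L}\le1/d$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:list}}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Split each point into $J':=4L+1$ copies by \eqref{eq:copies}, and let $m':=m/\sqrt{J'}$.
Let $\mu_0^2=\cO(L^3(\theta+n/k))$ be the bound in Proposition~\ref{prop:seed} for $\epsilon=1/2$.
We may assume that $\mu_0^2\ge4\tau^2$.

For each $i\in[d]$, let $c$ be the first copy of $X_i$, and repeat the following step $2L$ times.
Take an unused copy of the data, subtract $c$ from every point, and run Algorithm~\ref{alg:seed} with seed $i$ and $\epsilon=1/2$ to obtain $\hat y$.
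Then take another unused copy $x$ of $X_i$, and replace $c$ by $c+\ip{x-c}{\hat y}\hat y$.
At the end, set $m_i:=\sqrt{J'}c$.

Suppose that $X_i$ is one of the Gaussian points, and let $\Delta:=\|c-m'\|^2$.
Each of the following $4L+1$ estimates fails with probability at most $e^{-5L}$.
Initially, $\Delta\le\tau^2n$.
In each step, $|\ip{x-m'}{\hat y}|\le\tau$, so the new value of $\Delta$ is at most
\[
\Delta-\ip{m'-c}{\hat y}^2+\tau^2 .
\]
In each step with $\Delta\ge\mu_0^2$, Proposition~\ref{prop:seed} applies conditionally on the earlier copies, with $y=(m'-c)/\sqrt\Delta$ and $\mu=\sqrt\Delta$.
It gives $\ip{m'-c}{\hat y}^2\ge3\Delta/4$.

Hence each step replaces $\Delta$ by at most $\max\{\Delta/2,2\mu_0^2\}$, and $\Delta\le2\mu_0^2$ after $2L$ steps.
By a union bound, with probability at least $1-1/d$, all $k$ Gaussian points satisfy $\|m_i-m\|\le R$, where $R^2:=2J'\mu_0^2$.

Call $m_i$ \emph{popular} if at least $k$ of $m_1,\dots,m_d$ lie within distance $2R$ of it.
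Return a maximal set of popular vectors with pairwise distances greater than $4R$.
Their balls of radius $2R$ are disjoint, so there are at most $d/k$ of them.
The estimates from the Gaussian points are popular, so some returned vector is within $5R$ of $m$.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}
\label{app:lower}

In this appendix, expectations and $L^p$ norms of functions on $\R$ refer to the standard Gaussian measure, and $h_0,h_1,\dots$ are the orthonormal Hermite polynomials.
We need two classical facts \cite{Janson}.
First, for unit vectors $y,y'$ and $g\sim\N(0,I_n)$,
\begin{equation}
\label{eq:hermite}
\E\,h_j(\ip gy)\,h_{j'}(\ip g{y'})=\ip y{y'}^j\ \text{ if }j=j',\qquad\text{and }0\text{ otherwise.}
\end{equation}
Second, a polynomial $p$ of degree $j$ satisfies $\|p\|_{L^4}\le3^{j/2}\|p\|_{L^2}$.
By H\"older's inequality, this implies $\|p\|_{L^2}\le3^j\|p\|_{L^1}$.

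\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $20\le\theta\le\sqrt n$, there is a least integer $t\ge1$ with $n^t>d$.
Let $\alpha:=k/(2d)\le1/2$.
The inequalities $\theta\le\theta_{t-1}$ and $\theta\le\theta_m$ give
\begin{equation}
\label{eq:twobounds}
\alpha\,\theta^{t-1}\le1\ \text{ if }t\ge2,\qquad\qquad d\alpha^2\theta^{2m}\le n^m\ \text{ for all }m\ge t .
\end{equation}

\textbf{Construction.}
Let $F(s):=e^{-\mu^2/2}\cosh(\mu s)$ be the density of $\frac12\N(\mu,1)+\frac12\N(-\mu,1)$ relative to $\N(0,1)$.
Its Hermite coefficients are $\mu^{2m}/\sqrt{(2m)!}$ in degree $2m$, and zero in odd degrees.
If $t=1$, let $f:=0$.
If $t\ge2$, then $\mu\ge1$ implies that every polynomial $p$ of degree at most $2t-2$ satisfies
\[
|\E[(F-1)p]|\le\mu^{2t-2}\|p\|_{L^2}\le(9\mu^2)^{t-1}\|p\|_{L^1}.
\]
By the Hahn--Banach theorem, there is a function $f$ with $\|f\|_{L^\infty}\le(9\mu^2)^{t-1}$ and $\E[fp]=\E[(F-1)p]$ for all such $p$.
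Since $F$ is even, we may replace $f$ by its even part.
We have $\E f=0$, and by \eqref{eq:twobounds},
\begin{equation}
\label{eq:f}
\alpha\|f\|_{L^\infty}\le(9\mu^2/\theta)^{t-1}\le1/2 .
\end{equation}
In both cases, $F_0:=1-\alpha f/(1-\alpha)$ is a probability density relative to $\N(0,1)$.

To sample from $\mathbb P$, draw $y$ uniformly from the unit sphere, and put each index in $S$ independently with probability $\alpha$.
For $i\in S$, let $X_i:=\pm\mu y+g_i$ with a random sign.
For $j\notin S$, draw $X_j$ independently with density $F_0(\ip xy)$ relative to $\N(0,I_n)$.
By the Chernoff bound, $k/4\le|S|\le k$ with probability at least $1-2e^{-k/16}$.
Given such an $S$, the signs, and $y$, this is Model~\ref{model} with $\beta=|S|\mu^2/n$.
This proves part~1.

\textbf{Low-degree polynomials.}
Given $y$, the columns are independent with density $\psi(\ip xy)$, where $\psi:=1+\alpha(F-1-f)$.
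The Hermite coefficients $\psi_j$ of $\psi$ vanish for odd $j$ and for $0<j<2t$, and $\psi_0=1$.
Let $\mathcal L$ be the orthogonal projection in $L^2(\mathbb Q)$ of the likelihood ratio $\E_y\prod_i\psi(\ip{X_i}y)$ onto the polynomials of degree at most $\ell$.
By \eqref{eq:hermite}, with $y'$ an independent copy of $y$,
\[
\E_{\mathbb Q}\,\mathcal L^2=\sum_{j_1+\dots+j_d\le\ell}\psi_{j_1}^2\cdots\psi_{j_d}^2\ \E\ip y{y'}^{j_1+\dots+j_d}.
\]
For $2m\le\ell$ we have $\E\ip y{y'}^{2m}\le(2m-1)!!/n^m\le(\ell/n)^m$.
Therefore
\[
\E_{\mathbb Q}\,\mathcal L^2\le\Big(1+\sum_{m\ge t}\psi_{2m}^2(\ell/n)^m\Big)^d\le e^{\Xi},\qquad\text{where }\ \Xi:=d\sum_{m\ge t}\psi_{2m}^2(\ell/n)^m .
\]
We may assume that $\ell\ge1$.
Let $\delta:=\ell\mu^2/\theta\le1/20$, and note that $\ell\le n$.
Separating the contributions of $F$ and $f$,
\[
\Xi\le2\sum_{m\ge t}\frac{d\alpha^2\mu^{4m}}{(2m)!}\Big(\frac\ell n\Big)^m+2d\Big(\frac\ell n\Big)^t\alpha^2\|f\|_{L^2}^2 .
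\]
By \eqref{eq:twobounds}, the first term is at most $2\sum_{m\ge1}\delta^{2m}/(2m)!\le2\delta^2$.
The second term is zero if $t=1$.
If $t\ge2$, then by $d<n^t$, \eqref{eq:f}, and $t\le2t-2$, it is at most
\[
2\ell^t(9\mu^2/\theta)^{2t-2}\le2(9\delta)^{2t-2}\le162\,\delta^2 .
\]
So $\Xi\le164\delta^2<1$, and $\Var_{\mathbb Q}\mathcal L\le e^\Xi-1\le2\Xi\le(20\delta)^2$.
Finally, $\E_{\mathbb P}\,q-\E_{\mathbb Q}\,q$ is the covariance of $\mathcal L$ and $q$ under $\mathbb Q$.
Part~2 follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
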